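# Transfer to Unknown Tasks: Ego-graph Information Maximization Is Minimax Optimal up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can be pre-trained by maximizing the information that a node embedding carries about its ego-graph, in the hope of serving tasks that are not yet known. The existing analysis of this principle compares the pre-training loss on two graphs and leaves the downstream tasks out. We prove that the principle is minimax optimal up to a factor of two, once information is measured through Gaussian noise. Firstly, suppose that any representation whatsoever uses $R$ nats and solves every task expressible by the architecture with squared error $D$. Then the information maximizer, at a suitable noise level, uses at most $2R$ nats and solves all these tasks with error at most $2D$. Secondly, this guarantee passes from a source graph to a target graph, at a cost controlled by a transport distance between their ego-graph distributions. Explicit graphs show that the factor two is sharp, that the transfer cost is sharp up to a logarithm, and that the guarantee fails for the usual Jensen–Shannon surrogate.

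## 1 Introduction

A pre-trained GNN is chosen before its tasks are known. Zhu et al. [1] argued that its general utility should therefore be measured by the information its embeddings retain about $k$-hop ego-graphs. This led to their method EGI, which continues the InfoMax line of work [2–4]. Their theorem bounds the change in the pre-training loss between two graphs. It leaves open whether maximizing information helps on downstream tasks, even on the source graph. There is reason for doubt: without noise, every injective encoder has the same information, however useless its geometry [5].

In this work, we prove the principle for embeddings observed through Gaussian noise. The tasks are all functions that the architecture can represent. We assume no augmentations, latent classes or random graph model. We first show that the information an encoder fails to capture controls its excess error on the worst task, both from above and from below (§3.1). We then prove our main result (§3.2). An encoder that maximizes information on a source graph, with a head fitted on the source, satisfies for every task

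$$\text{root mean squared error on the target}\ \le\ \sqrt{2D}+(3+B/\sigma)\,\Delta .$$

Here $\sigma$ is the noise level, $B$ bounds the diameter of the outputs, and $\Delta$ is a gap between the two graphs. The benchmark $D$ is the worst-case error of a competitor designed with full knowledge of the target. The competitor may be any encoder in the family run at noise variance $2\sigma^2$, or any representation at all that uses at most $D/(2\sigma^2)$ nats.

In §4, we test each part of the theorem on synthetic graphs that can be analyzed rigorously. They show in particular that Shannon information and the Jensen–Shannon objective are not interchangeable.

## 2 Related Work

Theories of GNN transferability mostly bound the change in a given network's output or loss between graphs. They use local Laplacians [1], graphons [7, 11] or optimal transport [8–10]. Such bounds do not say which network pre-training should select. A recent downstream guarantee connects one pre-training objective, link prediction, to one task, community detection [12].

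Outside graphs, contrastive learning has guarantees for tasks that are nearly invariant under chosen augmentations [13], including minimax optimality for linear heads [14]. The closest work studies a single representation for a whole class of tasks. Dubois et al. [15] determine the rate needed for invariant tasks. Uzan and Weinberger [16] formulate a minimax game, solve its linear case, and propose an iterative algorithm in general. Hu et al. [17] count the bits needed by universal features, and Stiles and Wornell [18] analyze rate-constrained multitask representations and pretext tasks in a Gaussian model. To our knowledge, no earlier result shows that plain information maximization solves such a minimax problem within a constant factor, for arbitrary data and nonlinear networks.

Our proofs build on classical ideas. Theorem 3.1 is modeled on the Kiefer–Wolfowitz equivalence theorem for linear experimental design [19]. Its first-order condition appears, for independent parallel channels, in optimal power allocation [20]. We use the derivative formulas of [21, 22]. The chain-rule argument for Theorem 3.2 is familiar from sensor selection [23] and pinning lemmas [24]. Adding noise to make information meaningful is also established practice [2, 6].

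## 3 Provably Transferable Graph Neural Networks

Following [1], we identify a finite graph with the law of $g$, the $k$-hop ego-graph of a uniformly random node together with its features. Logarithms are natural, norms are Euclidean, and $N$ denotes a standard Gaussian vector independent of everything else.

### 3.1 Downstream guarantees via ego-graph information

**Definition 3.1 (Encoder family).** An encoder family $\mathcal F$ is a set of maps from ego-graphs to Euclidean spaces that is *closed under branching*:

$$\Psi\oplus_t\Phi:=\big(\sqrt{1-t}\,\Psi,\ \sqrt t\,\Phi\big)\in\mathcal F\qquad(\Psi,\Phi\in\mathcal F,\ 0<t<1).$$

We assume that some $B>0$ satisfies $\|\Phi(g)-\Phi(g')\|\le B$ for all $\Phi\in\mathcal F$ and all ego-graphs of the graphs under consideration.

Three examples show the scope of the definition.

- **ReLU GCNs** of any width whose weights have spectral norm at most $c$, as analyzed in [1]. To branch, use first-layer weights $[\sqrt{1-t}\,\theta,\sqrt t\,\theta']$ and block-diagonal weights afterwards.
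- **Lipschitz GNNs**, denoted $\mathcal F_k$. Here $h_v^{(0)}=\varphi_0(x_v)$, and $h_v^{(l)}$ is $\varphi_l$ applied to the mean of $h^{(l-1)}$ over the closed neighborhood of $v$. The maps $\varphi_0,\dots,\varphi_k$ are arbitrary 1-Lipschitz maps. To branch, run two rescaled networks side by side. We may take $B$ to be the diameter of the feature set.
- **Any bounded family $\mathcal F_{\rm base}$**, enlarged by all weighted concatenations. Squared error is affine under $\oplus_t$, so the enlargement does not change the worst-case error defined next.

**Definition 3.2 (Rate and error).** A *representation* is any random variable $Y$ jointly distributed with $g$. Its *rate* is $I(g;Y)$. Each $\Phi\in\mathcal F$ is also a *task*. The error of the best head on this task, and the worst-case error, are

$$\operatorname{err}(\Phi\mid Y)=\mathbb E\big\|\Phi(g)-\mathbb E[\Phi(g)\mid Y]\big\|^2,\qquad \mathcal E(Y)=\sup_{\Phi\in\mathcal F}\operatorname{err}(\Phi\mid Y).$$

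For example, any code that stores $b$ bits per node has rate at most $b\log2$.

**The objective.** For an encoder $\Psi\in\mathcal F$ and a noise level $\sigma>0$, let $Z=\Psi(g)+\sigma N$ and write

$$I_\sigma(\Psi)=I(g;Z),\qquad \mathcal E_\sigma(\Psi)=\mathcal E(Z),\qquad M_\sigma(\Psi)=\operatorname{err}(\Psi\mid Z).$$

Pre-training maximizes $I_\sigma$. The *information deficit* of $\Psi$ is $\sup_{\Phi\in\mathcal F}I_\sigma(\Phi)-I_\sigma(\Psi)$. Maximizers exist in $\mathcal F_k$: on a graph with $n$ nodes each layer can be taken $n$-dimensional, and Arzelà–Ascoli applies after translation.

The quantity $M_\sigma(\Psi)$ is the error in denoising the encoder's own output. This is one of the tasks, so $M_\sigma\le\mathcal E_\sigma$. Information is maximal exactly when no other task is harder.

**Theorem 3.1 (Information and downstream error).** *Let $\Psi\in\mathcal F$ have information deficit $\eta$. Write $I$, $\mathcal E$, $M$ for $I_\sigma(\Psi)$, $\mathcal E_\sigma(\Psi)$, $M_\sigma(\Psi)$. Then $M\le2\sigma^2I$ and*

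$$\frac{(\sqrt{\mathcal E}-\sqrt M)^2}{B^2/2+2\sigma^2}\ \le\ \eta\ \le\ \frac{\mathcal E-M}{2\sigma^2}.\tag{1}$$

*In particular, $\Psi$ maximizes information if and only if $\mathcal E=M$. In that case every task has error at most $2\sigma^2I$.*

*Proof.* See Appendix A.2.

**Remark 1.** The proof of the left inequality compares $\Psi$ only with the encoders $\Psi\oplus_t\Phi$. There, and in Theorem 3.3, $\eta$ can be replaced by the largest gain obtainable by adding one branch. An encoder that no added branch improves is a global maximizer.

The principle also holds at fixed width and for classification. Let $\mathcal H$ be any set of randomized maps from ego-graphs to labels, such as GNN classifiers. Consider a label $L$ drawn from one of them, independently of everything else given $g$. Predicting $L$ from $Y$ instead of $g$ raises the optimal cross-entropy by $I(g;L\mid Y)$, which we call the *regret*.

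**Theorem 3.2 (Finitely many branches).** *Let $Z=(L_1,\dots,L_T)$ consist of outputs of $T$ members of $\mathcal H$, independent given $g$. Suppose that replacing any one member raises $I(g;Z)$ by at most $\eta$.*

1. *Every task in $\mathcal H$ has regret at most $I(g;Z)/T+\eta$. If some representation has rate $R$ and regret at most $D$ on every task, then $Z$ has rate at most $R+TD$ and regret at most $D+R/T+\eta$.*
2. *If $\mathcal H=\{\Phi(g)/\sqrt T+\sigma N:\Phi\in\mathcal F_{\rm base}\}$, then every $\Phi\in\mathcal F_{\rm base}$ satisfies*
$$\operatorname{err}(\Phi\mid Z)\le\Big(2\sigma^2+\frac{B^2}{2T}\Big)\big(I(g;Z)+T\eta\big).$$

*Proof.* See Appendix A.3.

For $T=\lceil R/D\rceil$ and $\eta=0$, part 1 gives rate at most $2R+D$ and regret at most $2D$. It covers deterministic classifiers, where the objective is the entropy of the code and no noise is involved. Part 2 shows that order $B^2/\sigma^2$ branches recover the error bound of Theorem 3.1 up to a constant.

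### 3.2 Transferability analysis based on ego-graph couplings

We now pre-train on a source graph $G_a$ and evaluate on a target graph $G_b$.

**Definition 3.3 (Ego-graph gap).** With $\pi$ ranging over couplings of the ego-graph distributions of $G_a$ and $G_b$, let

$$\Delta=\min_\pi\ \sup_{\Phi\in\mathcal F}\Big(\mathbb E_{(u,v)\sim\pi}\|\Phi(u)-\Phi(v)\|^2\Big)^{1/2}.$$

The gap vanishes when the two distributions agree. For $\mathcal F_k$ it can be bounded in polynomial time, without training, by the recursive distance of [9]. Put $d_0(u,v)=\|x_u-x_v\|$. Let $d_l(u,v)$ be the optimal transport cost, under $d_{l-1}$, between the uniform laws on the closed neighborhoods of $u$ and $v$. Induction gives $\|h_u^{(l)}-h_v^{(l)}\|\le d_l(u,v)$. Hence $\Delta^2\le\min_\pi\mathbb E_\pi d_k^2$.

**Theorem 3.3 (Minimax transferability).** *Let $\Psi\in\mathcal F$ have information deficit at most $\eta$ on $G_a$ at noise level $\sigma$. Suppose that worst-case error at most $D$ is attained on $G_b$ by either*

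*(a) some encoder in $\mathcal F$ at noise level $\sqrt2\,\sigma$, or*

*(b) some representation, of any form, with rate at most $R=D/(2\sigma^2)$.*

*For a task $\Phi\in\mathcal F$, let $h_\Phi(z)=\mathbb E_{G_a}[\Phi(g)\mid Z=z]$ be the best head on the source. Then, for every task,*

$$\Big(\mathbb E_{G_b}\big\|\Phi(g)-h_\Phi(\Psi(g)+\sigma N)\big\|^2\Big)^{1/2}\le\sqrt{2D}+\Big(3+\frac B\sigma\Big)\Delta+3(B+2\sigma)\sqrt\eta .\tag{2}$$

*In case (b), the noisy embedding also has rate at most $2R$ on $G_b$.*

*Proof.* See Appendix A.4.

**Remark 2.** Take $G_a=G_b$ and $\eta=0$. By (b), whenever a pair $(R,D)$ of positive numbers is attainable, information maximization at $\sigma^2=D/(2R)$ attains $(2R,2D)$. Thus one label-free objective approximates the whole minimax trade-off as $\sigma$ varies. By (a), its error is at most twice that of any other way of training the architecture, including supervised training, when the competitor faces twice the noise variance.

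For Lipschitz GNNs there is also an explicit bound. Its source term is independent of depth, width, degrees and graph size.

**Corollary 3.4.** *Let $\mathcal F=\mathcal F_k$ and $w=\mathbb E\max_{v\in G_a}\langle N,x_v\rangle$. Every maximizer on $G_a$ has worst-case error at most $\sigma w$ on $G_a$. The left side of (2) is at most*

$$\sqrt{\sigma w}+\Big(1+\frac B{2\sigma}\Big)\Delta .$$

*For one-hot features with $q$ values, $w\le\sqrt{2\log q}$ and we may take $B=\sqrt2$.*

*Proof.* See Appendix A.5.

**Connection with existing work.** Along the way we show that every encoder satisfies

$$\Big|\sqrt{I_\sigma^{G_a}(\Psi)}-\sqrt{I_\sigma^{G_b}(\Psi)}\Big|\le\frac{\Delta}{\sqrt2\,\sigma}.\tag{3}$$

This is the counterpart of Theorem 3.1 of [1]. That bound averages over independent pairs of ego-graphs and includes an additive constant, so it need not vanish for identical graphs. The bound (3) does vanish in that case.

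**Use cases.** Theorem 3.3 supports choosing, before training, the source with the smallest bound on $\Delta$. Theorem 3.1 applies after training, to an encoder obtained by any method. The encoder's information deficit on the target involves no labels, and it bounds the excess worst-case error there from both sides.

**Limitations.** Our results concern exact mutual information and optimal heads. They do not provide an efficient estimator or optimizer, and they do not count labels. Optimality refers to the worst task, so a representation built for one known task can do better on it. The results do not certify the implementation in [1], which uses a different objective (§4.3).

## 4 Synthetic Constructions

All examples use $\mathcal F_1$ and disjoint unions of cliques. The proofs are in Appendix B.

### 4.1 The factor two is sharp

**Proposition 4.1.** *For every $0<c<2$, some graph has a representation with rate $R$ and worst-case error at most $D$, although every maximizer at every noise level has rate above $cR$ or worst-case error above $cD$.*

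### 4.2 Negative transfer at the noise scale

One might hope to replace $B\Delta/\sigma$ in (2) by a constant multiple of $\Delta$. This is impossible. A maximizer may omit an important feature because a faint correlate already reveals it on the source.

**Proposition 4.2.** *Let $n$ be a sufficiently large integer, $\sigma=1/n$, and $p\in(0,1]$ rational. There are graphs $G_a,G_b$ with $B=2$ and $\Delta\le3\sigma\sqrt{p\log n}$ such that:*

- *the target has a representation with rate at most $\log5$ and zero error;*
- *every source maximizer has worst-case error at least $p/25$ on the target, even with heads refitted there.*

Hypothesis (b) holds here with $D=2\sigma^2\log5$, yet the root mean squared error is at least $\sqrt p/5\ge\Delta/(15\sigma\sqrt{\log n})$. Taking $p\gg\sigma^2$ shows that the transfer term in (2) is sharp up to a factor of order $\sqrt{\log(1/\sigma)}$.

### 4.3 The Jensen–Shannon objective fails

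Following [3], EGI minimizes a Jensen–Shannon loss. With our noisy embedding and an unrestricted discriminator $\mathcal D$, this loss is

$$\mathcal L(\Psi)=\inf_{\mathcal D}\Big\{\mathbb E\log\big(1+e^{-\mathcal D(g,Z)}\big)+\mathbb E\log\big(1+e^{\mathcal D(g,Z')}\big)\Big\},$$

where $Z'$ is a copy of $Z$ independent of $g$. The loss saturates on ego-graphs that are already easy to tell apart from most others, so it gives almost no reward for learning more about them.

**Proposition 4.3.** *For sufficiently large $n$ and $\sigma=1/n$, there is a graph with $B=2$ on which every minimizer of $\mathcal L$ has worst-case error at least $1/25$. On the same graph, every maximizer of $I_\sigma$ has worst-case error $O(\sigma^2\log n)$.*

### 4.4 Untrained encoders fail

Zhu et al. measure positive transfer against an untrained GNN. No initialization scheme can match the guarantee of Theorem 3.1.

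**Proposition 4.4.** *Let $q$ be even. For any distribution over encoders in $\mathcal F_1$, there is a graph with $q$ one-hot features on which the expected worst-case error is at least $\frac12\big(1-\frac1{\sigma\sqrt q}\big)$. Every maximizer on that graph has worst-case error at most $2\sigma^2\log2$.*

## 5 Conclusion

Maximizing ego-graph information through noise prepares a GNN for all tasks that its architecture can express, within a sharp factor of two of the best trade-off between rate and error. The guarantee survives a change of graph when the gap is small relative to the noise. It remains open to find an efficiently trainable objective with the same guarantee, and one whose transfer cost is $O(\Delta)$.

## A Theory Details

Throughout, $s=\sigma^{-2}$ and $r=B/2$.

### A.1 Gaussian-channel view of a GNN

Fix $\Psi,\Phi\in\mathcal F$. For $a,b\ge0$, let

$$Y_{a,b}=\big(\sqrt a\,\Psi(g)+N,\ \sqrt b\,\Phi(g)+N'\big),\qquad J(a,b)=I(g;Y_{a,b}),$$

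with independent noises. Let $m_\Psi(a,b)$ and $m_\Phi(a,b)$ be the errors of the two tasks given $Y_{a,b}$. Let $C$ be the conditional covariance of $(\Psi(g),\Phi(g))$ given $Y_{a,b}$, with blocks $C_{\Psi\Psi},C_{\Psi\Phi},C_{\Phi\Phi}$.

The I-MMSE identity [21] and the derivative formula for the error matrix [22, Theorem 2] give

$$\partial_aJ=\tfrac12m_\Psi,\qquad\partial_bJ=\tfrac12m_\Phi,\tag{4}$$

$$\partial_am_\Psi=-\mathbb E\|C_{\Psi\Psi}\|_F^2,\quad \partial_bm_\Phi=-\mathbb E\|C_{\Phi\Phi}\|_F^2,\quad \partial_bm_\Psi=\partial_am_\Phi=-\mathbb E\|C_{\Psi\Phi}\|_F^2.\tag{5}$$

Since $g$ takes finitely many values, all these quantities are continuous on the closed quadrant. The formulas therefore hold one-sidedly on its boundary.

**Lemma A.1.** *The function $J$ is concave, and $m_\Psi,m_\Phi$ are nonincreasing in both arguments. For $\tau\ge0$,*

$$m_\Psi(a+\tau,b)\ge e^{-r^2\tau}m_\Psi(a,b),\qquad m_\Phi(a,b+\tau)\ge e^{-r^2\tau}m_\Phi(a,b).\tag{6}$$

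*Moreover, for every $s'\ge0$,*

$$J(0,s')\le I_\sigma(\Psi)+\tfrac12\big(s'\mathcal E_\sigma(\Psi)-sM_\sigma(\Psi)\big).\tag{7}$$

*Proof.* Let $A=\operatorname{diag}(\alpha\,\mathrm{Id},\beta\,\mathrm{Id})$. By (4) and (5), the second derivative of $J$ in direction $(\alpha,\beta)$ is

$$-\tfrac12\mathbb E\operatorname{tr}(ACAC)=-\tfrac12\mathbb E\|C^{1/2}AC^{1/2}\|_F^2\le0.$$

Monotonicity follows from (5).

Every one-dimensional projection of $\Phi(g)$ lies in an interval of length $B$, so its conditional variance is at most $r^2$. Hence $\|C_{\Phi\Phi}\|_F^2\le r^2\operatorname{tr}C_{\Phi\Phi}$, and $\partial_bm_\Phi\ge-r^2m_\Phi$. The same holds for $\Psi$. Integration gives (6).

Finally, (7) is the tangent-plane inequality at $(s,0)$, combined with $m_\Phi(s,0)\le\mathcal E_\sigma(\Psi)$. ∎

**Lemma A.2.** *For any representation $Y$ and encoder $\Psi$,*

$$I_\sigma(\Psi)\le I(g;Y)+\tfrac s2\operatorname{err}(\Psi\mid Y).$$

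*Proof.* Take the noise in $Z$ independent of $(g,Y)$. Then $I(g;Z)\le I(g;Y)+I(g;Z\mid Y)$. Mutual information is at most the average divergence to any reference output law. Given $Y$, use the Gaussian with mean $\mathbb E[\Psi(g)\mid Y]$ and covariance $\sigma^2\mathrm{Id}$. The average divergence is $\frac s2\operatorname{err}(\Psi\mid Y)$. ∎

### A.2 Proof for Theorem 3.1

Taking $s'=0$ in (7) gives $M\le2\sigma^2I$. Taking $s'=s$ and the supremum over $\Phi$ gives the right inequality in (1).

For the left inequality, fix a task $\Phi$ with $V:=\operatorname{err}(\Phi\mid Z)>M$. If there is none, there is nothing to prove. For $0<\theta<s$, the encoder $\Psi\oplus_{\theta/s}\Phi$ has information $J(s-\theta,\theta)$. Therefore $J(s-\theta,\theta)-J(s,0)\le\eta$ for all $\theta\in[0,s]$.

By Lemma A.1, for $0\le\tau\le s$,

$$m_\Phi(s-\tau,\tau)\ge m_\Phi(s,\tau)\ge Ve^{-r^2\tau},\qquad m_\Psi(s-\tau,\tau)\le m_\Psi(s-\tau,0)\le Me^{r^2\tau}.$$

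Integrating (4), and writing $u=e^{r^2\theta}$, we obtain

$$\eta\ge\frac12\int_0^\theta\big(Ve^{-r^2\tau}-Me^{r^2\tau}\big)\,d\tau=\frac{(1-1/u)(V-Mu)}{2r^2}.$$

Choose $u=\min\{\sqrt{V/M},\,e^{r^2s}\}$, where the first entry is infinite if $M=0$. Then $V-Mu\ge\sqrt V(\sqrt V-\sqrt M)$. The minimum of two numbers in $[0,1]$ is at least their product, so

$$1-1/u\ge\big(1-\sqrt{M/V}\big)\big(1-e^{-r^2s}\big).$$

Using $1-e^{-x}\ge x/(1+x)$, we conclude that

$$\eta\ge\frac{(\sqrt V-\sqrt M)^2}{2(r^2+\sigma^2)}.$$

Taking the supremum over $\Phi$ proves (1). ∎

### A.3 Proof for Theorem 3.2

If $L$ is independent of $(U,U')$ given $g$, then

$$I(g;L\mid U)=I(g,U';L\mid U)\ge I(g;L\mid U,U').\tag{8}$$

Let $Z_{-i}$ be $Z$ without its $i$th entry. The chain rule and (8) give $I(g;Z)\ge\sum_iI(g;L_i\mid Z_{-i})$. Choose $i$ whose term is at most $I(g;Z)/T$. For any task label $L$, inequality (8) and the replacement hypothesis give

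$$I(g;L\mid Z)\le I(g;L\mid Z_{-i})\le I(g;L_i\mid Z_{-i})+\eta\le I(g;Z)/T+\eta.$$

Let $Y$ be the competing representation, taken independent of $Z$ given $g$. The chain rule and (8) also give

$$I(g;Z)\le I(g;Y)+\sum_iI(g;L_i\mid Y)\le R+TD.$$

This proves part 1.

In part 2, $Z=\Psi(g)+\sigma N$, where $\Psi$ is the normalized concatenation of the branches. For $L=\Phi(g)/\sqrt T+\sigma N'$, equations (4) and (6) yield

$$I(g;L\mid Z)=\frac12\int_0^{s/T}m_\Phi(s,\tau)\,d\tau\ge\operatorname{err}(\Phi\mid Z)\,\frac{1-e^{-r^2s/T}}{2r^2}\ge\frac{\operatorname{err}(\Phi\mid Z)}{2(T\sigma^2+r^2)}.$$

Combining this with part 1 finishes the proof. ∎

### A.4 Proof for Theorem 3.3

Let $(u,v)\sim\pi$ attain the minimum in Definition 3.3, with $u$ from $G_a$ and $v$ from $G_b$.

**Lemma A.3.** *Every $\Psi\in\mathcal F$ satisfies (3).*

*Proof.* Write $I_a,I_b$ for the two informations. For $0<\alpha<1$, the target embedding can be generated as $W_1+W_2$, where

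$$W_1=\Psi(u)+\sigma\sqrt\alpha\,N_1,\qquad W_2=\Psi(v)-\Psi(u)+\sigma\sqrt{1-\alpha}\,N_2.$$

These are independent given $(u,v)$. Hence $I_b\le I(u,v;W_1)+I(u,v;W_2)$.

The first term is at most $I_a/\alpha$, because $J(\cdot,0)$ is concave and vanishes at zero. The second is at most $\Delta^2/(2\sigma^2(1-\alpha))$, by comparison with the centered Gaussian as in Lemma A.2. The infimum over $\alpha$ of the sum is $\big(\sqrt{I_a}+\Delta/(\sqrt2\sigma)\big)^2$. The reverse bound follows by symmetry. ∎

**Lemma A.4.** *For all $\Psi,\Phi\in\mathcal F$ and $\sigma>0$, the left side of (2) is at most*

$$\sqrt{\operatorname{err}_{G_a}(\Phi\mid Z)}+\Big(1+\frac B{2\sigma}\Big)\Delta .$$

*Proof.* Let $p_u$ be the density of $\Psi(u)+\sigma N$, and define $p_v$ likewise. Put $\ell(u,z)=\|\Phi(u)-h_\Phi(z)\|$. Since $h_\Phi(z)$ is an average of values of $\Phi$, we have $\ell\le B$.

Replacing $\Phi(v)$ by $\Phi(u)$ changes the root mean squared error by at most $\Delta$. With norms in $L^2(\pi\otimes dz)$, the remaining error is

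$$\|\ell\sqrt{p_v}\|\le\|\ell\sqrt{p_u}\|+B\|\sqrt{p_u}-\sqrt{p_v}\|.$$

The first term on the right is the root of the source error. The second is at most $B\Delta/(2\sigma)$, because

$$\int(\sqrt{p_u}-\sqrt{p_v})^2\,dz=2-2e^{-\|\Psi(u)-\Psi(v)\|^2/(8\sigma^2)}\le\frac{\|\Psi(u)-\Psi(v)\|^2}{4\sigma^2}.\qquad∎$$

We now prove the theorem. Let $\mathcal E,M$ refer to $\Psi$ on the source, and put $\kappa=\sqrt{(B^2/2+2\sigma^2)\eta}$. Theorem 3.1 gives

$$\sqrt{\mathcal E}\le\sqrt M+\kappa.\tag{9}$$

*Case (b).* The encoder $\Psi$ is itself a task. Lemma A.2 on the target therefore gives $I_b\le R+sD/2=2R$. By Theorem 3.1 and Lemma A.3,

$$\sqrt M\le\sqrt2\,\sigma\sqrt{I_a}\le\sqrt2\,\sigma\sqrt{2R}+\Delta=\sqrt{2D}+\Delta.$$

Thus $\sqrt{\mathcal E}\le\sqrt{2D}+\Delta+\kappa$.

*Case (a).* Let $\Psi'$ be the competitor. Write $I'$ and $\mathcal E'$ for its information and worst-case error on the *source* at noise level $\sqrt2\sigma$. Lemma A.4, with the graphs exchanged, gives

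$$\sqrt{2\mathcal E'}\le\sqrt{2D}+\Big(\sqrt2+\frac B{2\sigma}\Big)\Delta.$$

Apply (7) with $\Phi=\Psi'$ and $s'=s/2$. Then apply Lemma A.2 with $Y$ equal to the competitor's noisy embedding. These give

$$I'\le I_a+\tfrac s2\big(\mathcal E/2-M\big),\qquad I_a\le I'+\tfrac s2\mathcal E'.$$

Adding them yields $2M\le\mathcal E+2\mathcal E'$.

If $\sqrt{\mathcal E}\ge\kappa$, then (9) gives $2(\sqrt{\mathcal E}-\kappa)^2\le\mathcal E+2\mathcal E'$. Equivalently, $(\sqrt{\mathcal E}-2\kappa)^2\le2\mathcal E'+2\kappa^2$. Consequently

$$\sqrt{\mathcal E}\le\sqrt{2D}+\Big(\sqrt2+\frac B{2\sigma}\Big)\Delta+(2+\sqrt2)\kappa,\tag{10}$$

and this is trivially true if $\sqrt{\mathcal E}<\kappa$.

So (10) holds in both cases. Lemma A.4 now gives (2), since $1+\sqrt2\le3$ and $(2+\sqrt2)\kappa\le3(B+2\sigma)\sqrt\eta$. ∎

### A.5 Proof for Corollary 3.4

By the Sudakov–Fernique inequality [25, §7.2], a 1-Lipschitz map does not increase the Gaussian width $\mathbb E\max_{x\in S}\langle N,x\rangle$ of a finite set $S$. Taking averages does not increase it either. Thus the set of source embeddings has width at most $w$.

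The denoiser $h(z)=\mathbb E[\Psi(g)\mid Z=z]$ lies in the convex hull of these embeddings. Differentiating Bayes' formula shows that its Jacobian is $\sigma^{-2}\operatorname{Cov}(\Psi(g)\mid Z=z)$. Gaussian integration by parts gives

$$M/\sigma=\mathbb E\langle N,h(Z)\rangle\le w.$$

For a maximizer, $\mathcal E=M$. Lemma A.4 gives the target bound. For one-hot features, $w$ is the expected maximum of at most $q$ standard Gaussians, which is at most $\sqrt{2\log q}$. ∎

## B Construction Details

An encoder in $\mathcal F_1$ is constant on each clique component. The *mass* of a clique type is the fraction of nodes in cliques of that type. Any rational masses can be realized by taking copies. We write $\mathrm{id}$ for the encoder in which $\varphi_0$ and $\varphi_1$ are identities.

**Lemma B.1.** *Suppose two types each have mass at least $\alpha$, embeddings at distance $\rho$, and scalar task values differing by $\gamma$. They contribute at least $\frac12\alpha\gamma^2(1-\frac\rho{2\sigma})$ to the squared error of any head.*

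*Proof.* At each output $z$, the two squared errors sum to at least $\gamma^2/2$. The minimum of the two Gaussian densities has integral at least $1-\rho/(\sigma\sqrt{2\pi})\ge1-\rho/(2\sigma)$. ∎

### B.1 Proof for Proposition 4.1

Take $n^2$ isolated nodes with features $(e_i,e_j)\in\mathbb R^{2n}$. For any representation $Y$,

$$\operatorname{err}(\Phi\mid Y)=\tfrac12\mathbb E\|\Phi(g)-\Phi(g')\|^2,$$

where $g,g'$ are independent posterior samples given $Y$. Every task is a 1-Lipschitz function of the feature, so $\mathrm{id}$ is always a hardest task. Hence $Y=i$ attains $R=\log n$ and $D=1$. By Theorem 3.1, $\mathrm{id}$ is also a maximizer at every noise level. Let $j(s)$ be its information. Lemma A.2 with constant $Y$ gives $j(s)\le s$.

Fix $0<\delta<1-c/2$ and put $s_1=2(1+\delta)\log n$. At $s_1$, the largest coordinate in each block identifies the index with probability tending to one. Fano's inequality gives $j(s_1)\ge2(1-\delta)\log n$ for large $n$.

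Suppose a maximizer at $s$ has rate $j(s)=2y\log n$ with $y\le c/2$. Then $s<s_1$. Apply (7) with $\Phi=\mathrm{id}$, $s'=s_1$ and $M=\mathcal E$. Since $s\ge j(s)$,

$$\mathcal E\ge\frac{2(j(s_1)-j(s))}{s_1-s}\ge2\,\frac{1-\delta-y}{1+\delta-y}\ge2-\frac{4\delta}{1-c/2}.$$

This exceeds $c$ for sufficiently small $\delta$. ∎

### B.2 Two competing signals

Let $\sigma=1/n$, let $e_0,e_1,\dots$ be orthonormal, and let $\xi\perp e_0$ have norm at most one. We use four kinds of clique.

| Clique | Node features | Embedding under $\mathrm{id}$ |
|---|---|---|
| $K_+$ | $n$ copies of $e_0$ | $e_0$ |
| $K_-$ | $n-1$ copies of $e_0$, one of $-e_0$ | $(1-2\sigma)e_0$ |
| $A_\xi$ | $e_0,\ -e_0,\ \xi$ | $\xi/3$ |
| $O_\xi$ | $0,\ 0,\ \xi$ | $\xi/3$ |

Let $\Phi_*$ be the task with $\varphi_0(x)=|\langle x,e_0\rangle|$ and $\varphi_1$ the identity. It equals $2/3$ on $A_\xi$ and $0$ on $O_\xi$.

For $\Psi\in\mathcal F_1$, put

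$$d=\frac{\|\Psi(K_+)-\Psi(K_-)\|}{2\sigma},\qquad a=\tfrac12\|\varphi_0(e_0)-\varphi_0(-e_0)\|.$$

Then $d\le a\le1$, and $d=1$ for $\mathrm{id}$. The point $\varphi_0(0)$ is within distance one of both $\varphi_0(\pm e_0)$. By the parallelogram law, its squared distance to their midpoint is at most $1-a^2$. Therefore

$$\|\Psi(A_\xi)-\Psi(O_\xi)\|\le\tfrac23\sqrt{1-d^2}.\tag{11}$$

For a uniform sign $\varepsilon$, let $\omega_d=\Pr(\varepsilon=1\mid d\varepsilon+N)$. This has the law of the posterior probability of $K_+$ when $K_+$ and $K_-$ are the only alternatives and are equally likely.

**Lemma B.2.** *There is an absolute constant $c_0>0$ such that, if $f$ is continuous on $[0,1]$ and $f''\le-\gamma<0$ on $(0,1)$, then*

$$\mathbb Ef(\omega_d)-\mathbb Ef(\omega_1)\ge c_0\gamma(1-d^2)\qquad(0\le d\le1).$$

*Proof.* Generate the weaker observation as $d(\varepsilon+N_1)+\sqrt{1-d^2}\,N_2$. Then $\omega_d$ is the conditional expectation of $\omega_1$ given this observation. The error in estimating $\varepsilon$ is $m(d^2)=2-4\mathbb E\omega_d^2$. Jensen's inequality for the concave function $f(x)+\gamma x^2/2$ gives

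$$\mathbb Ef(\omega_d)-\mathbb Ef(\omega_1)\ge\tfrac\gamma8\big(m(d^2)-m(1)\big).$$

By (5) and Jensen's inequality, $m'\le-m^2\le-m(1)^2$ on $[0,1]$. Take $c_0=m(1)^2/8$. ∎

### B.3 Proof for Proposition 4.2

Choose $\|\xi\|=18\sigma\sqrt{\log n}$. In the source, give mass $1/4$ to each of $K_+,K_-,A_0,O_\xi$. Obtain the target by changing a fraction $p$ of the cliques $O_\xi$ into $O_0$. Every encoder changes by at most $\|\xi\|/3$ on these nodes, so

$$\Delta\le\sqrt{p/4}\,\|\xi\|/3=3\sigma\sqrt{p\log n}.$$

On the target, the clique type is a representation with rate at most $\log5$ and zero error.

On the source, let $Q$ be the type with $K_+$ and $K_-$ merged. With $H_2$ denoting binary entropy,

$$I_\sigma(\Psi)=\log4-H(Q\mid Z)-\tfrac12\mathbb EH_2(\omega_d).$$

Under $\mathrm{id}$, types with different $Q$ are at distance at least $6\sigma\sqrt{\log n}$ for large $n$. Nearest-point decoding of $Q$ thus fails with probability at most $3n^{-9/2}$. Fano's inequality gives $H(Q\mid Z)=O(n^{-4})$ for this encoder.

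A maximizer has at least the information of $\mathrm{id}$, so it satisfies

$$\mathbb EH_2(\omega_d)\le\mathbb EH_2(\omega_1)+O(n^{-4}).$$

Since $H_2''\le-4$, Lemma B.2 gives $1-d^2=O(n^{-4})$. By (11), the embeddings of $A_0$ and $O_0$ are at distance $O(\sigma/n)$. Both types have target mass at least $p/4$. By Lemma B.1, the error on $\Phi_*$ is at least $(1-O(1/n))\,p/18\ge p/25$. ∎

### B.4 Proof for Proposition 4.3

Let $m=n^8$. Give mass $1/4$ to each of $K_\pm$, and mass $1/(4m)$ to each of $A_{e_j},O_{e_j}$ for $1\le j\le m$. There are $2m+2$ types. By Theorem 3.1, every maximizer of $I_\sigma$ has error at most $2\sigma^2\log(2m+2)=O(\sigma^2\log n)$.

Let type $t$ have mass $\mu_t$ and output density $p_t$, and put $\bar p=\sum_t\mu_tp_t$. Optimizing the discriminator pointwise gives

$$\mathcal L(\Psi)=\sum_t\mu_t\int\psi(p_t,\bar p),\qquad\psi(x,y)=x\log(1+y/x)+y\log(1+x/y).$$

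The function $\psi$ is nonnegative and homogeneous of degree one. In $y$ it is nondecreasing and concave, and it vanishes at zero, so it is subadditive. Also $\psi(x,y)\le2\sqrt{xy}$.

Keep only the terms for $K_\pm$, and replace $\bar p$ by the smaller function $(p_++p_-)/4$. Homogeneity gives

$$\mathcal L(\Psi)\ge\frac14\sum_\pm\int\psi\Big(p_\pm,\frac{p_++p_-}4\Big)=\mathbb Ef(\omega_d),$$

where $f(x)=\frac12\big[\psi(x,\frac14)+\psi(1-x,\frac14)\big]$. Since $\partial_x^2\psi=-y/(x(x+y))$, we have $f''\le-1/5$.

Now consider $\mathrm{id}$. Each point $e_j/3$ carries mass $1/(2m)$ and is at distance at least $1/3$ from all other distinct embeddings. Output densities $p,p'$ whose means are that far apart satisfy $\int\sqrt{pp'}\le\beta:=e^{-n^2/72}$.

By subadditivity, the terms for $K_\pm$ total at most $\mathbb Ef(\omega_1)+m\beta$. Every other type satisfies

$$\int\psi(p_t,\bar p)\le2\int\sqrt{p_t\bar p}\le2(2m)^{-1/2}+2(m+1)\beta.$$

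Hence $\mathcal L(\mathrm{id})\le\mathbb Ef(\omega_1)+O(n^{-4})$.

By Lemma B.2, every encoder with loss at most $\mathcal L(\mathrm{id})$ has $1-d^2=O(n^{-4})$. Apply (11) and Lemma B.1 to the $m$ pairs $(A_{e_j},O_{e_j})$. The error on $\Phi_*$ is at least $(1-O(1/n))/18\ge1/25$. ∎

### B.5 Proof for Proposition 4.4

For $S\subset[q]$ of size $q/2$, let $G_S$ consist of two cliques with features $\{e_i:i\in S\}$ and $\{e_i:i\notin S\}$. There are two types, so Theorem 3.1 bounds the error of every maximizer by $2\sigma^2\log2$.

Fix an encoder, and let $y_i$ be the vectors $\varphi_0(e_i)$ after centering. Their pairwise distances are at most $\sqrt2$, so $\sum_i\|y_i\|^2\le q-1$. Choose $S$ uniformly, and let $\varepsilon_i=\pm1$ indicate membership. Then $\mathbb E\varepsilon_i\varepsilon_j=-1/(q-1)$ for $i\ne j$. The distance $\rho$ between the two clique embeddings therefore satisfies

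$$\mathbb E_S\,\rho^2\le\frac4{q^2}\,\mathbb E_S\Big\|\sum_i\varepsilon_iy_i\Big\|^2=\frac4{q(q-1)}\sum_i\|y_i\|^2\le\frac4q.$$

After averaging over the random encoder, some $S$ has $\mathbb E\rho\le2/\sqrt q$.

Take the task with $\varphi_0(x)=\min_{i\notin S}\|x-e_i\|$ and $\varphi_1$ the identity. Its values on the two cliques are $\sqrt2$ and $0$. Lemma B.1 with $\alpha=1/2$ gives expected error at least $\frac12\big(1-\frac1{\sigma\sqrt q}\big)$. ∎
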